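\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib,algorithm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\FDR}{FDR}
\DeclareMathOperator{\FDP}{FDP}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Dtr}{\cD^0_{\mathrm{train}}}
\newcommand{\Dcal}{\cD_{\mathrm{cal}}}
\newcommand{\Dtest}{\cD_{\mathrm{test}}}
\newcommand{\Ztr}{Z_{\mathrm{train}}}
\newcommand{\op}{\mathrm{op}}

\begin{document}

\begin{center}
{\LARGE FDR control and FDP bounds for link prediction\\[4pt] under unknown heterogeneous sampling}
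\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\begin{abstract}
\citet{BDMP} proved that conformal link prediction controls the FDR on every graph, provided that all non-edges are observed with the same probability. We obtain finite-sample FDR control and uniform FDP bounds, still for every graph and every scoring algorithm, when this probability is unknown, varies from pair to pair and may depend on the graph. A single combinatorial condition on the sampling rates suffices; it covers node effects with an unknown link, latent blocks, and, for rates bounded below, Lipschitz graphons and low-rank matrices. For regular rates, our procedure nearly matches the best threshold chosen with knowledge of the complete graph, as soon as the discoveries are spread over enough nodes. Lower bounds show that such a requirement is unavoidable.
\end{abstract}

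\section{Introduction}

In link prediction, some pairs of nodes have been examined and found to be true or false edges, and one wants to select true edges among the other pairs. \citet{Marandon} proposed to score the pairs by any learning algorithm, to form conformal $p$-values using held-out false edges, and to run the BH procedure \citep{BH}. \citet{BDMP} showed that this controls the False Discovery Rate (FDR), and gave uniform bounds on the False Discovery Proportion (FDP). The graph is arbitrary in their theorem, but all false edges must share one sampling rate. This fails whenever some nodes are studied more than others, and the FDR can then be close to one (Remark~\ref{rem:fail}). \citet{Du} allow unequal rates, at the price of assuming that the graph is drawn from a graphon and that the sampling is independent of it.

Here we allow unequal rates and make neither assumption. The rates of true edges are unrestricted. For false edges we only need a bound on the \emph{breadth} of the matrix of rates, which says, roughly, that the rates cannot by themselves imitate a large hidden matching. To our knowledge, this gives the first finite-sample FDR guarantee for link prediction in an arbitrary graph with unknown pair-specific rates.

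Individual rates cannot be estimated in this model. Our main observation is that they can nevertheless be bounded from below \emph{outside a small set of nodes}, whose size is known although its location is not. Hidden true edges only make the bound more conservative. We use the bound to calibrate, and allow for the worst possible location of the exceptional nodes.

Section~\ref{sec:setting} describes the model and the procedure. Section~\ref{sec:control} proves FDR and FDP control. Section~\ref{sec:power} contains a power guarantee and the lower bounds, and Section~\ref{sec:disc} returns to related work.

\section{Link prediction with heterogeneous sampling}\label{sec:setting}

\subsection{Model and notation}

We keep the notation of \citet{BDMP} and write $e=(i,j)\in[n]^2$ for a pair of nodes. The complete graph has adjacency matrix $A^*$, the covariates are $X$, and $\Omega_e\in\{0,1\}$ indicates whether $e$ was examined. One observes $Z=(A,X,\Omega)$, where $A_e=\Omega_eA^*_e$. The sets $\cD^0$, $\cD^1$ and $\Dtest$ consist of the observed false edges, the observed true edges and the unobserved pairs. The last one splits into false edges $\cH_0$ and true edges $\cH_1$. For a possibly randomized selection $R\subset\Dtest$,
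\[
\FDP(R)=\frac{|R\cap\cH_0|}{1\vee|R|},\qquad \FDR(R)=\E[\FDP(R)].
\]

Let $w^0,w^1\in[0,1]^{n\times n}$ be unknown matrices, which may be random and depend on $(A^*,X)$ in any way. Given $(A^*,X,w^0,w^1)$, the entries of $\Omega$ are independent, with
\[
\Omega_e\sim\mathcal B\big(w^0_e\ind_{A^*_e=0}+w^1_e\ind_{A^*_e=1}\big).
\]
We condition on $(A^*,X,w^0,w^1)$ throughout. The \emph{double standard sampling} of \citet{BDMP} is the case of two constant matrices.

A matrix has \emph{breadth} at most $K$ if, among any $K+1$ of its rows, one is entrywise at least the minimum of the $K$ others. It has \emph{width} at most $K$ if its rows can be split into $K$ classes, each totally ordered entrywise. By the pigeonhole principle, the second property implies the first. For $\varepsilon\in[0,1)$, we say that $w^0$ has $\varepsilon$-breadth (or $\varepsilon$-width) at most $K$ if
\begin{equation}\label{eq:approx}
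(1-\varepsilon)\widetilde w\le w^0\le\widetilde w
\end{equation}
entrywise, for some $\widetilde w$ of breadth (or width) at most $K$. In the following examples, the functions $f$ and the latent variables $\theta_i,z_i$ are all unknown.
\begin{itemize}
\item \emph{Node effects.} If $w^0_{i,j}=f_j(\theta_i)$ with $f_j$ nondecreasing, the width is $1$. This includes constant, product and logistic models, and rates that increase with the true degrees.
\item \emph{Degree-corrected blocks.} If $w^0_{i,j}=f_{z_i,j}(\theta_i)$ with $z_i\in[K]$ and $f_{z,j}$ nondecreasing, the width is at most $K$.
\item \emph{Proximity.} If $w^0_{i,j}=f(|\theta_i-\theta_j|)$ with real $\theta_i$ and $f$ nonincreasing, the breadth is at most $2$: among three nodes, take the middle one.
\item \emph{Graphons and low rank.} If $\log w^0_{i,j}=f_j(\theta_i)$ with $\theta_i\in[0,1]^s$ and $f_j$ $\lambda$-Lipschitz for the supremum norm, the $\varepsilon$-width is at most $\lceil\lambda/\varepsilon\rceil^s$. If $w^0$ has rank $q$ and entries in $[c\rho,\rho]$, it is at most $(1+4/(c\varepsilon))^q$. Indeed, group the $\theta_i$ into cubes of side $\varepsilon/\lambda$, or the rows into supremum-norm balls of radius $c\varepsilon\rho/2$, and let $\widetilde w$ be the entrywise maximum within each group.
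\end{itemize}

\begin{remark}\label{rem:fail}
The procedure of \citet{Marandon} already fails at width $1$. Take the empty graph, sample half of the rows at rate $\alpha/2$ and the others at rate $1-\alpha/2$, and let the score rank the first half on top. As $n$ and the calibration size grow, the test pairs of that half form a fraction $1-\alpha/2+o_P(1)$ of $\Dtest$ and have $p$-values at most $\alpha/2+o_P(1)$. BH at level $\alpha$ selects them, so the FDR tends to $1$.
\end{remark}

\subsection{The corrected procedure}

Fix $\alpha\in(0,1)$ and $\delta\in(0,\alpha/2)$, and put $\tau=\log(2n/\delta)$ and $\gamma_k=2\sqrt{\tau/k}$. The model enters through $\varepsilon$, a number $\kappa\in[0,1]$ and an integer-valued function $\varphi$, specified in Section~\ref{sec:control}.

Each element of $\cD^0$ is placed in $\Dtr$ independently with probability $1/2$. Let $\Ztr=(A,X,\ind_{\cD^1\cup\Dtr})$. The scores are $S=g(\Ztr)\in\mathbb R^{n\times n}$, for any measurable $g$; ties are allowed. Information on the rates comes from the matrix
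\[
Y_e=2\cdot\ind_{e\in\Dtr}+\kappa A_e .
\]
A \emph{$k$-square} is a set $Q=I\times J$ with $|I|=|J|=k$, and $M_Q$ denotes the average of a matrix $M$ over $Q$. We call $(v,k)\in\mathbb R^{n\times n}\times[n]$ a \emph{floor} if
\begin{equation}\label{eq:floor}
v_Q\le\big(\sqrt{Y_Q}-\gamma_k\big)_+^2\qquad\text{for every $k$-square }Q .
\end{equation}
Let $L(v)$ be the number of distinct rows of $v$. For $F\subset[n]^2$, let $\deg_b(F)$ be the total of the $b$ largest row sums and the $b$ largest column sums of $\ind_F$ (all of them if $b>n$). It bounds the number of elements of $F$ that $b$ rows and $b$ columns can cover.

\begin{algorithm}[ht]
Input: observation $Z$; scoring algorithm $g$; parameters $\alpha,\delta,\varepsilon,\kappa,\varphi$.\\
1. Draw $\Dtr$. From $\Ztr$ alone, compute $S$, a floor $(v,k)$ and a number $r>0$.\\
2. Set $b=L(v)\varphi(k)$, $u_e=1\wedge(1-\varepsilon)v_e$ and $\cI=\{e:u_e\ge2/(r+2)\}$.\\
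3. Put each $e\in(\cD^0\setminus\Dtr)\cap\cI$ in $\Dcal$, independently, with probability $2(1-u_e)/(ru_e)$.\\
4. Define $R(t)=\{e\in\Dtest\cap\cI:S_e\ge t\}$, $C(t)=\{e\in\Dcal:S_e\ge t\}$ and $B(t)=\deg_b(R(t)\cup C(t))$.\\
5. Let $\hat t$ be the smallest $t\in\{S_e:e\in[n]^2\}$ such that
\begin{equation}\label{eq:stop}
r\,(1+|C(t)|)\le(\alpha-2\delta)|R(t)|\qquad\text{and}\qquad B(t)\le\delta|R(t)|.
\end{equation}
Output: $R=R(\hat t)$, or $R=\emptyset$ if there is no such $t$.
\caption{Conformal link prediction with a floor}\label{algo}
\end{algorithm}

The method is given in Algorithm~\ref{algo}. The first condition in \eqref{eq:stop} is the counting form of BH on conformal $p$-values, with $r$ in place of $|\Dtest|/(1+|\Dcal|)$. The second prevents $b$ nodes from carrying a large share of the selection.

Any floor is allowed, and we give two. Let $\|M\|_k=\max_Q|M_Q|$, the maximum being over $k$-squares. This seminorm is at most $\max_e|M_e|$ and at most $\|M\|_\op/k$. If $\|Y-\widehat w\|_k\le\Delta$, then
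\begin{equation}\label{eq:v}
v_e=(1-\delta)(\widehat w_e-\Delta)-\gamma_k^2/\delta
\end{equation}
defines a floor, because $(1-\delta)y-\gamma^2/\delta\le(\sqrt y-\gamma)_+^2$ for all $y,\gamma\ge0$.
\begin{itemize}
\item The \emph{exhaustive floor} has parameters $(k,L)$. Let $\widehat w$ minimize $\|Y-\widehat w\|_k$ over the matrices in $[0,1]^{n\times n}$ with at most $L$ distinct rows, and let $\Delta$ be the minimum.
\item The \emph{spectral floor} has parameters $(k,L,q,a)$ and takes polynomial time. Let $\widehat Y$ be the singular value decomposition of $Y$ truncated at rank $q$. For nonempty $\Gamma\subset[n]$, put
\[
\psi(i,i')=\sum_j\big(|\widehat Y_{i,j}-\widehat Y_{i',j}|-a\big)_+^2,\qquad \Psi(\Gamma)=\sum_i\min_{i'\in\Gamma}\psi(i,i').
\]
Build $\Gamma$ in $1+\lceil2L\log(4n)\rceil$ steps, each adding an index that minimizes the new value of $\Psi$. Row $i$ of $\widehat w$ is the row $i'\in\Gamma$ of $\widehat Y$ that minimizes $\psi(i,i')$. Then $\widehat Y-\widehat w$ is a matrix with entries in $[-a,a]$ plus a matrix of Frobenius norm $\sqrt{\Psi(\Gamma)}$. We can therefore take $\Delta=a+\big(\|Y-\widehat Y\|_\op+\sqrt{\Psi(\Gamma)}\big)/k$.
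\end{itemize}

\section{Guarantees on the FDR and the FDP}\label{sec:control}

Two assumptions tie the parameters to the model.

\begin{assumption}\label{a:kappa}
$\kappa w^1\le w^0$ entrywise.
\end{assumption}

\begin{assumption}\label{a:K}
For some integer $K\ge1$, either (a) $w^0$ has $\varepsilon$-breadth at most $K$ and $\varphi(k)=k(3k)^K$, or (b) $w^0$ has $\varepsilon$-width at most $K$ and $\varphi(k)=Kk$.
\end{assumption}

Assumption~\ref{a:kappa} is void for the default choice $\kappa=0$. A positive $\kappa$ only serves to gain power on dense graphs. Our main result is as follows.

\begin{theorem}\label{th:fdr}
Under Assumptions~\ref{a:kappa} and~\ref{a:K}, for every $n$, every graph $A^*$ and every scoring algorithm $g$, the output of Algorithm~\ref{algo} satisfies $\FDR(R)\le\alpha$.
\end{theorem}

The proof has three parts. The set on which the floor is too high contains no $k$-square; such a set is covered by few rows and columns; and elsewhere the calibration pairs are numerous enough for a martingale argument. We begin with the combinatorial part.

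\begin{lemma}\label{lem:cover}
Let $F=\bigcup_{i\in I}\{i\}\times F_i\subset[n]^2$ contain no $k$-square.
\begin{itemize}
\item[(i)] If the $F_i$ are totally ordered by inclusion, $F$ is covered by $k$ rows and $k$ columns.
\item[(ii)] If among any $K+1$ of the $F_i$ one is contained in the union of the others, $F$ is covered by $Kk$ rows and $k(3k)^K$ columns.
\end{itemize}
\end{lemma}

\begin{proof}
(i) We may assume $|I|\ge k$. Order the sets as $F_{i_1}\supset F_{i_2}\supset\cdots$. Since $\{i_1,\dots,i_k\}\times F_{i_k}\subset F$, we have $|F_{i_k}|<k$. The rows $i_1,\dots,i_k$ and the columns in $F_{i_k}$ cover $F$.

(ii) By discarding redundant sets one at a time, any subfamily can be reduced to at most $K$ sets without changing its union. Choose successively $I_1,\dots,I_k$, possibly empty, where $I_h$ indexes such a reduction of the family indexed by $I\setminus(I_1\cup\dots\cup I_{h-1})$. Let $I^*=\bigcup_hI_h$, so that $|I^*|\le Kk$. Call $\{i\in I^*:j\in F_i\}$ the trace of column $j$.

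If $j\in F_i$ for some $i\notin I^*$, the trace of $j$ meets every $I_h$, so it has at least $k$ elements. Fewer than $k$ columns can share such a trace, as $F$ contains no $k$-square. Moreover, the traces shatter no set of $K+1$ rows, since otherwise each of these rows would contain a column missed by the $K$ others. By the Sauer--Shelah lemma \citep{Sauer}, the number of traces is then at most $\sum_{s\le K}\binom{Kk}{s}\le(3k)^K$. Hence $k(3k)^K$ columns cover the part of $F$ outside the rows $I^*$.
\end{proof}

The next lemma turns the averaged inequalities \eqref{eq:floor} into entrywise ones.

\begin{lemma}\label{lem:floor}
Let $\cA$ be the event that $|\sqrt{Y_Q}-\sqrt{\E Y_Q}|\le\gamma_k$ for all $k\in[n]$ and all $k$-squares $Q$. Then $\PP(\cA)\ge1-\delta$. Under Assumptions~\ref{a:kappa} and~\ref{a:K}, fix $\widetilde w$ as in \eqref{eq:approx} and let $F=\{e:v_e>\widetilde w_e\}$. Then $u\le w^0$ outside $F$, and on $\cA$ the set $F$ is covered by $b$ rows and $b$ columns.
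\end{lemma}

\begin{proof}
Let $\Sigma$ be a sum of independent $[0,1]$-valued variables, with mean $\mu>0$. Chernoff's bound on its upper or lower tail at $s$ is $\exp\{-(s\log(s/\mu)-s+\mu)\}$. From $\log\sqrt{\mu/s}\le\sqrt{\mu/s}-1$ we get $s\log(s/\mu)-s+\mu\ge(\sqrt s-\sqrt\mu)^2$. Thus $\PP(|\sqrt\Sigma-\sqrt\mu|>\sqrt x)\le2\exp(-x)$, which is also true if $\mu=0$. The $Y_e$ are independent and lie in $[0,2]$. Taking $\Sigma=k^2Y_Q/2$ and $x=2k\tau$ gives
\[
\PP(\cA^c)\le\sum_{k\ge1}2n^{2k}\Big(\frac{\delta}{2n}\Big)^{2k}\le\delta .
\]

Outside $F$ we have $u\le(1-\varepsilon)\widetilde w\le w^0$. Next, $\E Y_e$ equals $w^0_e$ on false edges and $\kappa w^1_e$ on true edges, so $\E Y\le w^0\le\widetilde w$. On $\cA$, \eqref{eq:floor} therefore gives $v_Q\le\widetilde w_Q$ for every $k$-square, and $F$ contains no $k$-square.

Split the rows into $L(v)$ classes, within each of which the rows of $v$ coincide. Within a class, if row $i$ of $\widetilde w$ dominates the minimum of some other rows $i'$, then $F_i\subset\bigcup_{i'}F_{i'}$. In case (a), Lemma~\ref{lem:cover}(ii) thus applies to each class. In case (b), each class splits into $K$ parts to which Lemma~\ref{lem:cover}(i) applies. Either way, $\varphi(k)$ rows and $\varphi(k)$ columns suffice for each class.
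\end{proof}

We now describe the randomness left after training. Let $\cN=\{e:A^*_e=0\}\setminus\Dtr$. Given $\Ztr$, the objects $S,u,r,b,\cI,F,\cN$ and $\cH_1$ are fixed. The elements of $\cN$ fall independently into $\Dtest$, into $\Dcal$ or into neither, the first two probabilities being
\begin{equation}\label{eq:law}
p^{\rm test}_e=\frac{1-w^0_e}{1-w^0_e/2},\qquad
p^{\rm cal}_e=\frac{w^0_e(1-u_e)}{r\,u_e(1-w^0_e/2)}\ \text{ if }e\in\cI,\qquad p^{\rm cal}_e=0\ \text{ otherwise}.
\end{equation}
Since $u\le w^0$ outside $F$,
\begin{equation}\label{eq:odds}
p^{\rm test}_e\le r\,p^{\rm cal}_e\qquad\text{for all }e\in\cN':=(\cN\cap\cI)\setminus F.
\end{equation}
Furthermore, Lemma~\ref{lem:floor} shows that on $\cA$, for all $t$,
\begin{equation}\label{eq:split}
|R(t)\cap\cH_0|\le|R(t)\cap\cN'|+B(t).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:fdr}]
We bound the contribution of $\cN'$ by the argument of \citet{BC15,BC19}. Mark each $e\in\Dcal\cap\cN'$ independently with probability $p^{\rm test}_e/(rp^{\rm cal}_e)$, which is at most $1$ by \eqref{eq:odds}. Call $e\in\cN'$ \emph{active} if it is marked or belongs to $\Dtest$. Condition on $\Ztr$, on the set of active pairs and on the status of all other pairs. The $\nu$ active pairs then belong independently to $\Dtest$ with probability $r/(1+r)$, and otherwise to $\Dcal$. The sets $R(t)\cup C(t)$ are fixed, and hence so is $B(t)$.

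List the active pairs by decreasing score, breaking ties lexicographically. Let $V_h$ be the number of test pairs among the first $h$, and let $h(t)$ be the number of active pairs with score at least $t$. Whether $t$ satisfies \eqref{eq:stop} depends only on $V_{h(t)}$. Put $\hat h=h(\hat t)$, with $\hat h=0$ if $\hat t$ does not exist. Then $\hat h$ is a stopping time for the reversed filtration $\mathcal F_h=\sigma(V_h,\dots,V_\nu)$.

Let $U_h=V_h/(1+h-V_h)$. Given $\mathcal F_h$, the $h$-th pair is a test pair with probability $V_h/h$. If $V_h<h$, this yields
\[
\E[U_{h-1}\mid\mathcal F_h]=\frac{V_h}{h}\cdot\frac{V_h-1}{1+h-V_h}+\frac{h-V_h}{h}\cdot\frac{V_h}{h-V_h}=U_h .
\]
If $V_h=h$, then $U_{h-1}=h-1\le U_h$. By optional stopping and the binomial law of $V_\nu$,
\[
\E[U_{\hat h}]\le\E[U_\nu]=r\Big(1-\Big(\frac r{1+r}\Big)^\nu\Big)\le r .
\]
We have $|R(\hat t)\cap\cN'|=V_{\hat h}$ and $|C(\hat t)|\ge\hat h-V_{\hat h}$. Hence \eqref{eq:stop} and \eqref{eq:split} give
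\[
\FDP(R)\le(\alpha-2\delta)\,U_{\hat h}/r+\delta+\ind_{\cA^c}.
\]
The unconditional expectation of the right-hand side is at most $\alpha$.
\end{proof}

The same decomposition bounds the FDP along the whole path, so that the threshold may also be chosen after seeing the data.

\begin{theorem}\label{th:fdp}
Under Assumptions~\ref{a:kappa} and~\ref{a:K}, for any fixed $\eta\in(0,1)$, with probability at least $1-2\delta$,
\[
\forall t\in\mathbb R:\quad\FDP(R(t))\le\frac1{1\vee|R(t)|}\left\{(r+\eta)\Big(\frac{|C(t)|}{1-\eta}+\frac{\log(1/\delta)}{\eta}\Big)+B(t)\right\}.
\]
\end{theorem}

We use an exponential inequality in the style of \citet{KR}.

\begin{lemma}\label{lem:ville}
Consider independent trials, each having outcome $1$, outcome $2$ or neither. Suppose that outcome $1$ is always at most $s$ times as likely as outcome $2$, where $s>0$. Let $x_h$ and $y_h$ count the two outcomes in the first $h$ trials. For $\eta\in(0,1)$, with probability at least $1-\delta$,
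\[
\forall h:\quad x_h\le(s+\eta)\Big(\frac{y_h}{1-\eta}+\frac{\log(1/\delta)}\eta\Big).
\]
\end{lemma}

\begin{proof}
The process $(1+\eta/s)^{x_h}(1-\eta)^{y_h}$ is a product of independent nonnegative factors with mean at most $1$. By Ville's maximal inequality, it stays below $1/\delta$ with probability at least $1-\delta$. Take logarithms, and use $\log(1+\eta/s)\ge\eta/(s+\eta)$ and $-\log(1-\eta)\le\eta/(1-\eta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fdp}]
Given $\Ztr$, apply Lemma~\ref{lem:ville} to the elements of $\cN'$ listed by decreasing score, with outcomes ``test'' and ``calibration''. By \eqref{eq:odds} we may take $s=r$. Intersect the resulting event with $\cA$ and use \eqref{eq:split}.
\end{proof}

\section{Guarantees and limits on power}\label{sec:power}

Our benchmark is the family $R^\circ(t)=\{e\in\Dtest:S_e\ge t\}$, where $t$ may be chosen by an oracle who knows $A^*$. Every rule that thresholds the same scores, in particular BH on ordinary conformal $p$-values, returns one of these sets. We also need
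\[
T(t)=\{e\notin\cD^1\cup\Dtr:S_e\ge t\},\qquad G_e=A^*_e(w^0_e-\kappa w^1_e).
\]
The set $T(t)$ contains $R^\circ(t)\cup C(t)$ and is known after training, and $\E Y=w^0-G$. The following regularity is used for power only.

\begin{assumption}\label{a:reg}
For some $c,\rho>0$, we have $c\rho\le w^0\le\rho\le1-c$. The rows of $w^0$ can be split into $L$ classes, within which any two rows differ by at most $\delta\rho$ in each entry. Finally, $\varepsilon\le\delta$.
\end{assumption}

\begin{theorem}\label{th:power}
Let Assumptions~\ref{a:kappa}--\ref{a:reg} hold. Take $r=4/(c\rho)$ and $k\in[n]$ such that
\begin{equation}\label{eq:k}
k\ge4\tau/(\delta^2\rho),\qquad\|G\|_k\le\delta\rho .
\end{equation}
Use the exhaustive floor, or the spectral floor with $a=\delta\rho$. In the second case, suppose also that for some $w'$ of rank at most $q$,
\[
\delta\rho k\ge\Lambda:=\|w^0-w'\|_F+\sqrt q\,\big(\|w^0-w'\|_\op+\|G\|_\op+\sqrt{n\rho\tau}\big).
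\]
There is $c_0$, depending only on $c$, such that with probability at least $1-4\delta$,
\[
|R\cap R^\circ(t)|\ge(1-\delta/2)\,|R^\circ(t)|
\]
simultaneously for all $t$ satisfying
\begin{equation}\label{eq:oracle}
\FDP(R^\circ(t))\le\alpha-c_0\delta\qquad\text{and}\qquad\deg_{Lb}(T(t))\le\delta|R^\circ(t)|/2 .
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: $\Delta\le32\delta\rho$.} We work on $\cA$. By \eqref{eq:k}, $\gamma_k^2\le\delta^2\rho$. Hence $\|Y-\E Y\|_k\le2\gamma_k\sqrt\rho+\gamma_k^2\le3\delta\rho$, and $\|Y-w^0\|_k\le4\delta\rho$. Form $\bar w$ from $w^0$ by replacing each row with a fixed representative of its class, so that $|\bar w-w^0|\le\delta\rho$. Comparing with $\bar w$ shows that the exhaustive floor has $\Delta\le5\delta\rho$.

For the spectral floor, note that $Y-\E Y$ has independent entries, bounded by $2$ and of variance at most $2\rho$. The matrix Bernstein inequality \citep[Theorem~1.6]{Tropp} then reads
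\[
\PP(\|Y-\E Y\|_\op\ge s)\le2n\exp\Big(-\frac{s^2/2}{2n\rho+2s/3}\Big).
\]
Since $k\le n$, \eqref{eq:k} gives $1\le\tau\le n\rho$. So $\|Y-\E Y\|_\op\le4\sqrt{n\rho\tau}$ with probability at least $1-\delta$, and we work on this event too. There,
\[
\|Y-\widehat Y\|_\op\le\|Y-w'\|_\op\le4\Lambda/\sqrt q .
\]
As $\widehat Y-w'$ has rank at most $2q$, the matrix $H=\widehat Y-w^0$ satisfies $\|H\|_F\le8\sqrt2\Lambda+\Lambda\le13\Lambda$.

In each class, pick the index whose row in $H$ has the smallest Euclidean norm, and let $\Gamma^*$ be the set of these indices. If $i'\in\Gamma^*$ is in the class of $i$, then $\psi(i,i')\le(\|H_{i,\bullet}\|+\|H_{i',\bullet}\|)^2\le4\|H_{i,\bullet}\|^2$. Thus $\Psi(\Gamma^*)\le(26\Lambda)^2$.

We now use the greedy analysis of \citet{NWF}. For any nonempty $\Gamma$, comparing the terms of each row gives
\[
\Psi(\Gamma)-\Psi(\Gamma^*)\le\sum_{i'\in\Gamma^*}\big(\Psi(\Gamma)-\Psi(\Gamma\cup\{i'\})\big).
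\]
Each greedy step after the first therefore multiplies $(\Psi(\Gamma)-\Psi(\Gamma^*))_+$ by at most $1-1/L$. After the first step $\Psi(\Gamma)\le4\|\widehat Y\|_F^2\le16n^2$, as one sees by trying the shortest row of $\widehat Y$. At the end, $\Psi(\Gamma)\le\Psi(\Gamma^*)+1\le(27\Lambda)^2$. It follows that $\Delta\le\delta\rho+31\Lambda/k\le32\delta\rho$.

\emph{Step 2: the floor is accurate outside few nodes.} By \eqref{eq:v}, every $k$-square satisfies
\[
v_Q\ge(1-\delta)(Y_Q-2\Delta)-\delta\rho\ge w^0_Q-70\delta\rho\ge\bar w_Q-71\delta\rho .
\]
So $F'=\{e:v_e<\bar w_e-71\delta\rho\}$ contains no $k$-square. Its indicator has at most $L\cdot L(v)$ distinct rows. By Lemma~\ref{lem:cover}(i) and $\varphi(k)\ge k$, it is covered by $Lb$ rows and $Lb$ columns. Outside $F'$,
\[
u\ge w^0-73\delta\rho\ge(1-\xi)w^0,\qquad\xi=73\delta/c .
\]
We take $c_0\ge146/c$. We may then assume $\xi\le1/2$, for otherwise no $t$ satisfies \eqref{eq:oracle}. Consequently every $e\notin F'$ has $u_e\ge c\rho/2=2/r$, and belongs to $\cI$. Below, $c_1$ and $c_2$ depend only on $c$. By \eqref{eq:law},
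\[
\frac{r\,p^{\rm cal}_e}{p^{\rm test}_e}=\frac{w^0_e}{u_e}\cdot\frac{1-u_e}{1-w^0_e}\le(1+2\xi)(1+\xi/c)\le1+c_1\delta\qquad\text{on }\cN\setminus F'.
\]
On $\cN\cap F'$ the same ratio is at most $rw^0_e/(2(1-w^0_e))\le2/c^2$, because the probability in step~3 of Algorithm~\ref{algo} is at most $1$.

\emph{Step 3: the oracle's threshold satisfies \eqref{eq:stop}.} The set $F'$ and the events above are determined by $\Ztr$. Given $\Ztr$, apply Lemma~\ref{lem:ville} to $\cN\setminus F'$ and to $\cN\cap F'$, now with ``calibration'' as outcome $1$ and $\eta=\delta/r\le\delta$. Outside a further event of probability $2\delta$, for all $t$,
\begin{equation}\label{eq:Cbound}
r|C(t)|\le(1+c_1\delta+\delta)\Big(\frac{|R^\circ(t)\cap\cH_0|}{1-\delta}+\frac{r\tau}\delta\Big)+\Big(\frac2{c^2}+\delta\Big)\Big(\frac{|R^\circ(t)\cap F'|}{1-\delta}+\frac{r\tau}\delta\Big).
\end{equation}
Let $t$ satisfy \eqref{eq:oracle}. We may assume that $m=|R^\circ(t)|>0$ and that $t$ is one of the scores. Then $|R^\circ(t)\cap F'|\le\delta m/2$. Hence $|R(t)|\ge(1-\delta/2)m$ and $B(t)\le\delta m/2\le\delta|R(t)|$.

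Since $\deg_{Lb}(T(t))\ge\min(Lb,m)$, condition \eqref{eq:oracle} also forces $m\ge Lb\ge k$. By \eqref{eq:k}, $r\le r\tau/\delta\le\delta m/c$. Thus \eqref{eq:Cbound} gives $r(1+|C(t)|)\le(\FDP(R^\circ(t))+c_2\delta)m$. If $c_0\ge c_2+3$, this is at most $(\alpha-3\delta)m\le(\alpha-2\delta)|R(t)|$. So $t$ satisfies \eqref{eq:stop}, and $R\supset R(t)$.
\end{proof}

\begin{remark}\label{rem:rates}
Fix $c,\delta$ and $L$. Let $D$ and $D_t$ be the largest row or column sum of $A^*$ and of $\ind_{T(t)}$, and call $|R^\circ(t)|/D_t$ the \emph{spread}. It is an effective number of nodes involved in the discoveries. We have $\|G\|_\op\le\rho D$ and $\deg_{Lb}(T(t))\le2LbD_t$. With the exhaustive floor, Theorem~\ref{th:power} therefore asks for a spread of order
\[
Kk\ \text{ in case (b)},\qquad k(3k)^K\ \text{ in case (a)},\qquad\text{where }k\asymp D+\rho^{-1}\log n .
\]
With the spectral floor and $w^0$ of bounded rank, one takes $k\asymp D+\sqrt{n\rho^{-1}\log n}$ and pays one more factor $\log n$. If $w^1=w^0$ and $\kappa=1$, then $G=0$ and $D$ disappears from these expressions.
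\end{remark}

Some spread is necessary for every procedure, even when the sampling happens to be homogeneous and the score is perfect.

\begin{theorem}\label{th:lower}
Let $R'$ be any procedure such that $\FDR(R')\le\alpha$ for all $A^*,X,w^1$ and all $w^0$ of width at most $K$. Let the data follow double standard sampling with $w^0\equiv\rho\in(0,1/2]$ and arbitrary $X$.
\begin{itemize}
\item[(i)] If the set of true edges is a union of $K$ rectangles with disjoint row sets, then $\PP(R'\neq\emptyset)\le2\alpha$.
\item[(ii)] If it consists of $N\le K\log K/(16\rho)$ pairs in distinct rows and distinct columns, then $\PP(R'\ne\emptyset)\le2\alpha+N\exp(-\sqrt K/2)$.
\end{itemize}
\end{theorem}

\begin{proof}
Call an observation $z$ \emph{ambiguous} if some union $F$ of at most $K$ rectangles with disjoint row sets contains $\cH_1$ and avoids $\cD^0$. Given such a $z=(A,X,\Omega)$, consider a second model with the same covariates, complete graph $A+\ind_{\Dtest\setminus F}$, and rates $w^0=1-\ind_F$ and $w^1=\Omega$. This $w^0$ has width at most $K$. The second model produces $z$ with probability one, and its unobserved false edges are $\Dtest\cap F\supset\cH_1$. Since $R'$ is valid in that model,
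\[
\E\Big[\frac{|R'\cap\cH_1|}{1\vee|R'|}\,\Big|\,Z=z\Big]\le\alpha .
\]
Now $\ind_{R'\ne\emptyset}=\FDP(R')+|R'\cap\cH_1|/(1\vee|R'|)$, so
\[
\PP(R'\ne\emptyset)\le2\alpha+\PP(Z\text{ is not ambiguous}).
\]
In case (i), every observation is ambiguous: take for $F$ the set of true edges.

In case (ii), call two true edges $(i,j)$ and $(i',j')$ compatible if $(i,j')$ and $(i',j)$ are both unobserved. These events are independent, with probability $(1-\rho)^2\ge\exp(-4\rho)$. As in the greedy colouring of \citet{GM}, start from $K$ empty classes and place each edge in turn in the first class whose members are all compatible with it. At every step, at least $K/2$ classes have at most $2N/K$ members. Given the past, each of them can accept the new edge independently, with probability at least $\exp(-8\rho N/K)\ge K^{-1/2}$. So all edges are placed, except with probability at most $N\exp(-\sqrt K/2)$. In that case the rectangles spanned by the classes show that $Z$ is ambiguous.
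\end{proof}

\begin{remark}
Take $\kappa=0$, $w^1\equiv0$ and a fixed $\delta\le\alpha/c_0$, and suppose that the covariates make the score $S=A^*$ available. For a union of $s\times s$ blocks with disjoint rows and disjoint columns, where $s\ge\rho^{-1}\log n$, Remark~\ref{rem:rates} shows that in case (b) most edges are found once the number of blocks exceeds a constant times $K$. By (i), this order is optimal. For a matching, order $K\rho^{-1}\log n$ edges suffice. By (ii), this is optimal when $K$ is at least a fixed power of $n$.
\end{remark}

\begin{remark}
Bounded breadth is also necessary in the following sense. Fix $\rho\in(0,1)$, and let $\mathcal W$ be a class of $\{0,\rho\}$-valued matrices, closed under deleting and permuting rows and columns. Consider a perfect matching, scored perfectly through $X$ and sampled with $w^0\equiv\rho$ and $w^1\equiv0$. If the breadth is bounded over $\mathcal W$, Theorems~\ref{th:fdr} and~\ref{th:power} give a procedure that is valid for all $w^0\in\mathcal W$ and finds most of the matching for large $n$. If it is unbounded, $\mathcal W$ contains the matrix that vanishes exactly on the matching. Sampling the empty graph with this matrix gives the same law of $Z$. Every procedure valid over $\mathcal W$ then returns $\emptyset$ with probability at least $1-\alpha$.
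\end{remark}

\section{Discussion}\label{sec:disc}

\textbf{Comparison to \citet{BDMP}:} Theorem~\ref{th:fdr} has the conclusion of their Theorem~1 in a model that contains theirs already for $K=1$ and $\varepsilon=\kappa=0$. The procedure differs, as it must by Remark~\ref{rem:fail}. When the rates are known to be constant, the original procedure can make small or concentrated selections that ours cannot, and Theorem~\ref{th:lower} shows that this loss is inherent. The FDP bounds of \citet{GBR} and \citet{SJC} concern conformal $p$-values, whose validity is what breaks down here; Theorem~\ref{th:fdp} is a counterpart for unknown unequal rates.

\textbf{Comparison to work on unequal sampling:} The closest result is that of \citet{Du}, who control the FDR in finite samples for graphon networks, with a mask independent of the network and scores built to be exchangeable within rows. We remove these three restrictions. They allow weighted edges and dependence within the mask, which we do not, so the models are not nested. \citet{Lunde} allow graphon missingness that depends on the network, and obtain asymptotic coverage for missing entries. In \citet{GBM} and \citet{JC}, the exact guarantees require known weights, and estimated weights add an error term that depends on the true ones. Monotone sampling rates, a case of width one, appear in matrix completion in \citet{XYC}.

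\textbf{Origin of the tools:} Thinning a calibration sample by rejection sampling was used by \citet{Park}. Lemma~\ref{lem:cover}(ii) is a form of the known fact that a bipartite graph with a large matching contains a large biclique or a large induced matching; see \citet{AMR} and the references there. What is new here is its use, in Lemma~\ref{lem:floor}, to obtain entrywise confidence bounds that no configuration of hidden edges can invalidate.

\textbf{Limitations:} The bound $K$ must be supplied. The constants are not optimized, so the correction is small only for large networks. The optimal orders of spread are reached by the exhaustive floor, and we do not know whether they can be reached in polynomial time.

\end{document}
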